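# Sharp Rates of Scalarization for Convex Polynomial Criteria on Polyhedra

Claude

*Autonomous unpublished manuscript*

## Introduction

Arrow, Barankin and Blackwell [1] showed in 1953 that every noninferior point of a compact convex set is a limit of minimizers of positively weighted sums. Da Cunha and Polak [2, theorem (41)] obtained the corresponding result in the space of decisions, for regular convex problems. They bounded all weights below by $\epsilon$, took a saddle point, and let $\epsilon$ tend to zero. Later work has shown that density can fail in the space of decisions (see Durier [3]), has treated infinite dimensions (see [4]), and has described noninferior points by finite sequences of weights (see Che, Kim, Kojima and Ryan [5]). These results are qualitative. For smooth, strongly convex criteria without constraints, the minimizer depends smoothly on the weights even where some of them vanish (see [6]). For degenerate criteria we know of no sharp estimate of how small the weights must be.

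We give such estimates for $p$ convex polynomial criteria of degree at most $d$, with $d$ even, on a polyhedron. In each of the three situations below, the worst-case distance to a noninferior point has order exactly $\epsilon^{1/N}$, with $N$ independent of the number of variables. Here $a=\max\{1,(d-1)/2\}$ and $b=d/2$.

| Situation | $N$ | $d=2$ | $d=4$ |
|---|---|---|---|
| Best weights, one fixed point | $(d-1)\sum_{j=1}^{p-1}a^j$ | $p-1$ | $9((3/2)^{p-1}-1)$ |
| Best weights, uniformly over a bounded set and over the right-hand sides of the constraints | $(d-1)\sum_{j=1}^{p-1}b^j$ | $p-1$ | $6(2^{p-1}-1)$ |
| Saddle points of [2], one fixed regular point | $a(d^{p-1}-1)$ | $2^{p-1}-1$ | $\frac32(4^{p-1}-1)$ |

We also exhibit $p$ unconstrained quartics with bounded integer coefficients for which a fixed accuracy requires a weight doubly exponentially small in $p$.

The closest quantitative theory is that of error bounds for convex quadratic and polynomial inequalities (see [7]–[10]). Such bounds estimate distance from the violation of inequalities, and we use their familiar recursion for the third line of the table. The first two lines require a comparison of the optimality conditions themselves, and their denominators grow exponentially more slowly with $p$.

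## I. The Problem and the Basic Estimates

**1. Assumption.** *Throughout, $p\ge2$, the integer $d\ge2$ is even, the components $f^1,\dots,f^p$ of $f$ are polynomials of degree at most $d$ which are convex on $E^n$, and $A=\{x\in E^n\mid Bx\le h\}$. We allow $A=E^n$.*

**2. Definition.** *Let $L$ be the set of noninferior points: those $\hat x\in A$ for which $x\in A$ and $f(x)\le f(\hat x)$ imply $f(x)=f(\hat x)$. Such a point is regular if it is isolated in $\{x\in A\mid f(x)=f(\hat x)\}$, and the problem is regular if all points of $L$ are. Let $P(\lambda)$ be the problem of minimizing $\langle\lambda,f\rangle$ on $A$, and put*

$$\Lambda(\epsilon)=\Big\{\lambda\ \Big|\ \sum_i\lambda^i=1,\ \lambda^i\ge\epsilon\Big\},\qquad M(\epsilon)=\{x\mid x\text{ solves }P(\lambda)\text{ for some }\lambda\in\Lambda(\epsilon)\}.$$

The set $M=\bigcup_{\epsilon>0}M(\epsilon)$ is contained in $L$. With $a$ and $b$ as above, let

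$$\kappa=(d-1)\sum_{j=1}^{p-1}a^j,\qquad \nu=\nu_p=(d-1)\sum_{j=1}^{p-1}b^j,\qquad \sigma=a(d^{p-1}-1).\tag{3}$$

We write $X\lesssim Y$ if $X\le CY$, with $C$ independent of the variable points, weights and small parameters. We write $X\asymp Y$ if also $Y\lesssim X$. The letters $c,C$ denote positive constants.

To approximate a point with $|\hat x|\le R$, we intersect $A$ with the cube $Q=[-R-1,R+1]^n$. The point remains noninferior. By convexity, a minimizer on $A\cap Q$ which is interior to $Q$ is a minimizer on $A$. Hence *in the lemmas and proofs of Sections I–III we assume that $A\subset Q$.*

The next two lemmas are of a standard kind and are proved in the Appendix. For the first, compare [8] and [11]. The second uses the cone decomposition of Cook, Gerards, Schrijver and Tardos [12].

**4. Lemma.** *Let $g$ be a convex polynomial of degree at most $d$. There are an orthogonal projection $T$ and a linear function $\ell$ such that*

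$$g(x)=g(Tx)+\ell(x)\quad\text{on }E^n,\tag{5}$$

*and, for $x,y\in Q$,*

$$g(y)-g(x)-\langle\nabla g(x),y-x\rangle\gtrsim|T(y-x)|^d,\tag{6}$$

$$|\nabla g(y)-\nabla g(x)|^2\lesssim\langle\nabla g(y)-\nabla g(x),y-x\rangle.\tag{7}$$

Let $T_i,\ell_i$ correspond to $f^i$. For a set $J$ of indices, define a linear map and a *slice* by

$$\pi_Jx=(T_ix,\ell_i(x))_{i\in J},\qquad A_J(x)=\{y\in A\mid\pi_Jy=\pi_Jx\},$$

with $\pi_\emptyset=0$. The criteria indexed by $J$ are constant on each slice. By (5), for $x,y\in Q$,

$$|\pi_J(y-x)|\asymp\sum_{i\in J}|T_i(y-x)|+\sum_{i\in J}|f^i(y)-f^i(x)|.\tag{8}$$

**9. Lemma.** *Let $\pi$ be a linear map. For any $x,y\in A$ there is a vector $z$ such that*

$$x+z\in A,\qquad y-z\in A,\qquad \pi z=\pi(y-x),\qquad |z|\le C|\pi(y-x)|,$$

*where $C$ depends only on $B$ and $\pi$.*

We call $z$ a *correction* for $(x,y,\pi)$. We now estimate how far a minimizer moves when its slice is displaced. It is essential that the estimate not depend on the sizes of the weights. For least squares, bounds with this property go back to Stewart [13].

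**10. Lemma.** *Let $g_1,\dots,g_s$ be convex polynomials of degree at most $d$, and let $\pi$ be linear. Let $G=\sum\mu_ig_i$, where the $\mu_i$ are positive and $\mu_l\le2\mu_i$ for $i<l$. Suppose that $x$ minimizes $G$ on $A\cap\pi^{-1}(\pi x)$ and that $y$ minimizes $G$ on $A\cap\pi^{-1}(\pi y)$. Then $G$ has a minimizer $y^*$ on the latter set such that*

$$|y^*-x|\lesssim|\pi(y-x)|^{1/b^s}.$$

*The constant is independent of $\mu$ and $h$.*

**Proof.** In this proof $T_i$ is the projection belonging to $g_i$. Put

$$\pi_m=(\pi,T_1,\dots,T_m),\quad u_m=|\pi_m(y-x)|,\quad e_i=\nabla g_i(y)-\nabla g_i(x),\quad \Gamma_i=\langle e_i,y-x\rangle\ge0.$$

Fix $m\ge1$, let $z$ be a correction for $(x,y,\pi_{m-1})$, and let $w=y-x-z$. Both $x+w$ and $y-w$ belong to $A$, and $\pi w=0$. Hence

$$\langle\nabla G(x),w\rangle\ge0\ge\langle\nabla G(y),w\rangle,$$

so that $\sum\mu_i\langle e_i,w\rangle\le0$. The terms with $i<m$ vanish, because $e_i$ is in the range of $T_i$ and $T_iw=0$. By (7) and the Schwarz inequality,

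$$S:=\sum_{i\ge m}\mu_i\Gamma_i\le\sum_{i\ge m}\mu_i\langle e_i,z\rangle\lesssim u_{m-1}\sum_{i\ge m}\mu_i\sqrt{\Gamma_i}\lesssim u_{m-1}\sqrt{\mu_mS}.$$

Thus $\Gamma_m\le S/\mu_m\lesssim u_{m-1}^2$. By (6), $|T_m(y-x)|^d\lesssim\Gamma_m$. Since the $u_m$ are bounded, $u_m\lesssim u_{m-1}^{1/b}$, and therefore $u_s\lesssim u_0^{1/b^s}$.

Finally, take $z$ and $w$ as above for $\pi_s$. Every $T_iw$ is zero, so (5) gives

$$G(y)-G(y-w)=G(x+w)-G(x)\ge0.$$

Hence $y^*=y-w=x+z$ is the required minimizer. Q.E.D.

When one of the two slices is held fixed, a better estimate is available. This accounts for the difference between $a$ and $b$.

**11. Lemma.** *Fix $g=\sum_{i\in I}\mu^if^i$, with all $\mu^i>0$, and a point $\hat x$ which minimizes $g$ on $A_J(\hat x)$. For $y\in A$ put $u=|\pi_J(y-\hat x)|$. There is a point $\bar x\in A_J(y)$ such that $|\bar x-\hat x|\lesssim u$ and*

$$g(y)-g(\bar x)\ge c\alpha^d-Cu^2\alpha,\qquad\text{where }\alpha=\sum_{i\in I}|T_i(y-\bar x)|.$$

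**Proof.** Let $q$ be the second-order Taylor polynomial of $g$ at $\hat x$. It is convex and has the same gradient as $g$ at $\hat x$, so $\hat x$ minimizes $q$ on $A_J(\hat x)$. Lemma (10), with one polynomial and degree two, gives a minimizer $\bar x$ of $q$ on $A_J(y)$ with $|\bar x-\hat x|\lesssim u$. In particular $\langle\nabla q(\bar x),y-\bar x\rangle\ge0$.

The difference between $f^i$ and its second-order Taylor polynomial depends only on $T_ix$, and its gradient at $\bar x$ is $O(u^2)$. Consequently $\langle\nabla g(\bar x),y-\bar x\rangle\ge-Cu^2\alpha$. Now apply (6) to each $f^i$, $i\in I$. Q.E.D.

As in [2], we obtain weights from a saddle point, but we shall let them vary over small boxes.

**12. Lemma.** *Let $\Lambda'$ be a compact convex set of nonnegative vectors, and let $x\in A$. Every minimizer $y$ of $\max_{\lambda\in\Lambda'}\langle\lambda,f(\cdot)-f(x)\rangle$ on $A$ solves $P(\lambda')$ for some $\lambda'\in\Lambda'$.*

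**Proof.** By the minimax theorem [14], the minimum value equals $\min_A\langle\lambda',f(\cdot)-f(x)\rangle$ for some $\lambda'\in\Lambda'$. This value is at least $\langle\lambda',f(y)-f(x)\rangle$. Q.E.D.

For the box with center $\lambda$ and half-sides $\eta^i\le\lambda^i$, the function in this lemma differs by a constant from

$$\langle\lambda,f(\cdot)\rangle+\sum_i\eta^i|f^i(\cdot)-f^i(x)|.\tag{13}$$

## II. Rates of Approximation by Scalar-Valued Criteria

We begin with a variant of the sequential description of noninferior points in [5].

**14. Lemma.** *Let $\hat x\in L$. There are a partition of $\{1,\dots,p\}$ into nonempty sets $I_1,\dots,I_k$ and positive numbers $\mu^1,\dots,\mu^p$ such that, for every $m$, the point $\hat x$ minimizes $g_m=\sum_{i\in I_m}\mu^if^i$ on $A_{J_{m-1}}(\hat x)$. Here $J_m=I_1\cup\dots\cup I_m$ and $J_0=\emptyset$.*

**Proof.** Suppose that $J_{m-1}$ has been constructed and omits some index. No point of $A_{J_{m-1}}(\hat x)$ strictly improves all the omitted criteria, since the others are constant there. By the separation theorem, $\hat x$ minimizes on this slice a nonzero, nonnegative combination of the omitted criteria. Let $I_m$ be the support of that combination. Q.E.D.

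**15. Theorem.** *Under assumption (1), let $\hat x\in L$. There is a constant $C$ such that, for all sufficiently small $\epsilon$,*

$$\operatorname{dist}(\hat x,M(\epsilon))\le C\epsilon^{1/\kappa},\qquad \operatorname{dist}(f(\hat x),f(M(\epsilon)))\le C\epsilon^{a/\kappa}.$$

*In particular $L\subset\overline M$, whether or not the problem is regular.*

**Proof.** Take the partition of lemma (14). For small $\delta>0$ put

$$\delta_m=\delta^{a^{k-m}},\qquad\rho_m=\delta_m^{d-1},\qquad t_1=1,\qquad t_{m+1}=\rho_mt_m,$$

$$H_m=g_m+K\rho_m\sum_{i\in I_m}|f^i-f^i(\hat x)|.$$

The constant $K$ will be chosen below, and $\delta$ is then taken so small that every $K\rho_m\le\frac12\min_i\mu^i$. The Lipschitz constants of the $H_m$ on $Q$ are thus bounded independently of $K$.

Let $y$ minimize $\sum t_mH_m$ on $A$. By (12) and (13), after normalizing the weights, $y\in M(ct_k)$. We claim that

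$$|\pi_{J_m}(y-\hat x)|\lesssim\delta_m,\qquad m=1,\dots,k.\tag{16}$$

Put $u=|\pi_{J_{m-1}}(y-\hat x)|$. This is zero if $m=1$, and otherwise $u\lesssim\delta_m^a$ by induction. In either case $u\lesssim\delta_m$ and $u^2\lesssim\rho_m$. Take $\bar x$ and $\alpha$ from lemma (11), applied to $g_m$ and $J_{m-1}$, and let

$$\beta=\sum_{i\in I_m}|f^i(y)-f^i(\bar x)|.$$

By (8), a correction $z$ for $(\bar x,y,\pi_{J_m})$ satisfies $|z|\lesssim\alpha+\beta$. Replacing $y$ by $y-z$ leaves $H_1,\dots,H_{m-1}$ unchanged and turns $H_m(y)$ into $H_m(\bar x)$. All later coefficients $t_l$ are at most $t_m\rho_m$. The optimality of $y$ therefore gives

$$H_m(y)-H_m(\bar x)\le C_0\rho_m(\alpha+\beta),\tag{17}$$

with $C_0$ independent of $K$ and $m$. On the other hand, lemma (11) and the triangle inequality give

$$H_m(y)-H_m(\bar x)\ge c\alpha^d-Cu^2\alpha+K\rho_m(\beta-Cu).$$

Choosing $K=C_0+1$, we obtain

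$$\alpha^d+\rho_m\beta\lesssim\rho_m(\alpha+\delta_m).$$

Since $\rho_m=\delta_m^{d-1}$, it follows first that $\alpha\lesssim\delta_m$ and then that $\beta\lesssim\delta_m$. Together with (8) and $|\bar x-\hat x|\lesssim u$, this proves (16).

Now let $z$ be a correction for $(\hat x,y,\pi_{J_k})$. Then $f(\hat x+z)=f(y)$, so $\hat x+z\in M(ct_k)$, and $|z|\lesssim\delta$. Since $t_k\ge\delta^\kappa$, the choice $\epsilon=c\delta^\kappa$ proves the first estimate.

If $k<p$, then $t_k\ge\delta^{\kappa/a}$, and the second estimate follows on choosing $\epsilon=c\delta^{\kappa/a}$. If $k=p$, the set $J=J_{p-1}$ omits a single index $i$. The noninferior points $\hat x$ and $y$ minimize $f^i$ on their respective $J$-slices. A correction $z$ for $(\hat x,y,\pi_J)$ thus satisfies

$$f^i(y)\le f^i(\hat x+z),\qquad f^i(\hat x)\le f^i(y-z).$$

By (16), $|f(y)-f(\hat x)|\lesssim\delta_{p-1}=\delta^a$. Taking $\epsilon=c\delta^\kappa$ completes the proof. Q.E.D.

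The constant just obtained depends on $\hat x$. To get a uniform estimate, we start from arbitrary positive weights and narrow the large gaps between them one at a time. Grouping weights at their gaps is familiar from the layered least squares of Vavasis and Ye [15].

**18. Lemma.** *Let $x$ solve $P(\lambda)$, where all weights are positive and $\lambda^l\le2\lambda^i$ for $i<l$. Suppose that $\lambda^{j+1}<\rho\lambda^j$, with $\rho$ sufficiently small, and put $\theta=\rho\lambda^j/\lambda^{j+1}$. There are a vector $\tilde\lambda$ and a solution $y^*$ of $P(\tilde\lambda)$ such that*

$$\tilde\lambda^i=(1+O(\rho))\lambda^i\quad(i\le j),\qquad \tilde\lambda^i=\theta\lambda^i\quad(i>j),\qquad |y^*-x|\lesssim\rho^{1/((d-1)b^{p-j})}.$$

*The constants, and the threshold for $\rho$, depend only on $f,d,B,R$.*

**Proof.** Scale so that $\lambda^j=1$. Put

$$J=\{1,\dots,j\},\qquad F=\sum_{i\le j}\lambda^if^i,\qquad G=\sum_{i>j}\lambda^if^i.$$

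The weights in $F$ are at least $\frac12$. Both $G$ and $\theta G$ have Lipschitz constants $O(\rho)$ on $Q$. Let $y$ minimize on $A$ the function

$$F+K\rho\sum_{i\in J}|f^i-f^i(x)|+\theta G.$$

Put $\alpha=\sum_{i\in J}|T_i(y-x)|$ and $\beta=\sum_{i\in J}|f^i(y)-f^i(x)|$, and let $z$ be a correction for $(x,y,\pi_J)$. Comparison of $y$ with $y-z$ yields

$$F(y)-F(x)+K\rho\beta\le C_0\rho(\alpha+\beta).$$

Since $x+z\in A$ and $x$ minimizes $F+G$,

$$\langle\nabla F(x),y-x\rangle=\langle\nabla F(x),z\rangle\ge-\langle\nabla G(x),z\rangle\ge-C_0\rho(\alpha+\beta).$$

Here $C_0$ does not depend on $K$. Choose $K=2C_0+1$ and subtract. By (6), $\alpha^d+\rho\beta\lesssim\rho\alpha$. Hence $\beta\lesssim\alpha\lesssim\rho^{1/(d-1)}$, and (8) gives

$$|\pi_J(y-x)|\lesssim\rho^{1/(d-1)}.$$

For $K\rho<\frac12$, (12) and (13) show that $y$ solves $P(\tilde\lambda)$ with $\tilde\lambda$ of the stated form. Both $x$ and $y$ minimize $G$ on their $J$-slices. Lemma (10), with $s=p-j$, supplies $y^*\in A_J(y)$ at the required distance from $x$, with $G(y^*)=G(y)$. This point also solves $P(\tilde\lambda)$. Q.E.D.

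**19. Theorem.** *Under assumption (1), let $R>0$. There are positive constants $C,\epsilon_0$, depending only on $f,d,B,R$, such that*

$$\operatorname{dist}(\hat x,M(\epsilon))\le C\epsilon^{1/\nu}$$

*for every right-hand side $h$, every $\hat x\in L$ with $|\hat x|\le R$, and $0<\epsilon\le\epsilon_0$.*

**Proof.** For small $\delta$ put $\rho_j=\delta^{(d-1)b^{p-j}}$. By theorem (15), some $x\in M$ lies within $\delta$ of $\hat x$. Relabel the criteria so that its weights are nonincreasing. There are only finitely many labelings, so this does not affect uniformity.

For $j=1,\dots,p-1$ in turn, apply lemma (18) with $\rho=\rho_j$ if the current ratio $\lambda^{j+1}/\lambda^j$ is less than $\rho_j$. This step moves the point by $O(\delta)$ and makes the $j$th ratio $\rho_j(1+O(\delta))$. It multiplies earlier ratios by $1+O(\delta)$ and preserves later ones. All ratios thus remain at most $1+O(\delta)$, so the hypothesis $\lambda^l\le2\lambda^i$ persists.

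At the end the $j$th ratio is at least $\rho_j/2$ for every $j$. Each normalized weight is therefore at least $c\rho_1\cdots\rho_{p-1}=c\delta^\nu$, and the final point is within $O(\delta)$ of $\hat x$. Q.E.D.

## III. Application to the Saddle Point Construction

Given $\hat x\in L$, let $x(\epsilon)$ denote any minimizer on $A$ of

$$\Phi_\epsilon(x)=\max_{\lambda\in\Lambda(\epsilon)}\langle\lambda,f(x)-f(\hat x)\rangle=(1-p\epsilon)\max_i\big(f^i(x)-f^i(\hat x)\big)+\epsilon\sum_i\big(f^i(x)-f^i(\hat x)\big).\tag{20}$$

These are the approximations used in [2], where $x$ is also confined to a fixed neighborhood of $\hat x$. The next theorem shows that this restriction is immaterial for small $\epsilon$. Functions of the form (20) are now called augmented Tchebycheff scalarizations (see [16]).

**21. Theorem.** *Under assumption (1), let $\hat x\in L$ be regular. For small $\epsilon$, minimizers $x(\epsilon)$ exist, and all of them belong to $M(\epsilon)$ and satisfy*

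$$|x(\epsilon)-\hat x|\lesssim\epsilon^{1/\sigma},\qquad|f(x(\epsilon))-f(\hat x)|\lesssim\epsilon^{a/\sigma}.$$

**Proof.** We first work in the cube. Let $y=x(\epsilon)$, which belongs to $M(\epsilon)$ by lemma (12). With the notation of lemma (14), put

$$\Delta=f(y)-f(\hat x),\qquad\eta=\max_i\Delta^i\ge0,\qquad u_m=|\pi_{J_m}(y-\hat x)|.$$

From $\Phi_\epsilon(y)\le0$ we get $\eta\lesssim\epsilon|\Delta|$.

If $z$ is a correction for $(\hat x,y,\pi_{J_{m-1}})$, then $y-z\in A_{J_{m-1}}(\hat x)$. Hence $\langle\nabla g_m(\hat x),y-\hat x\rangle\ge-Cu_{m-1}$, and (6) gives

$$c\sum_{i\in I_m}|T_i(y-\hat x)|^d-Cu_{m-1}\le\sum_{i\in I_m}\mu^i\Delta^i.$$

As every $\Delta^i\le\eta$, it follows that

$$\sum_{i\in I_m}\big(|T_i(y-\hat x)|^d+|\Delta^i|\big)\lesssim u_{m-1}+\eta.$$

By (8) and induction, $u_m\lesssim\eta^{1/d^m}$ and $|\Delta|\lesssim\eta^{1/D}$, where $D=d^{k-1}$. Thus $\eta\lesssim\epsilon\eta^{1/D}$. If $k=1$, this forces $\eta=u_k=0$ for small $\epsilon$. If $k\ge2$, it gives

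$$|\Delta|+u_{k-1}\lesssim\eta^{1/D}\lesssim\epsilon^{1/(D-1)}\le\epsilon^{a/\sigma}.$$

This proves the second estimate.

If $2\le k<p$, then $u_k\lesssim\epsilon^{1/(d(D-1))}\le\epsilon^{1/\sigma}$. If $k=p$, then $g_p$ is a positive multiple of one criterion, and the noninferior point $y$ minimizes it on $A_{J_{p-1}}(y)$. In lemma (11) we then have $\alpha^{d-1}\lesssim u_{p-1}^2$, and comparison through a correction, as in the proof of (15), is unnecessary because $|\Delta|$ is already bounded. Hence, by (8),

$$u_p\lesssim u_{p-1}^{1/a}+|\Delta|\lesssim\epsilon^{1/\sigma}.$$

In every case, a correction $z$ for $(\hat x,y,\pi_{J_k})$ satisfies $|z|\lesssim\epsilon^{1/\sigma}$ and $f(y-z)=f(\hat x)$. The set

$$\{x\in A\mid f(x)=f(\hat x)\}=\{x\in A\mid f(x)\le f(\hat x)\}$$

is convex, so by regularity it consists of $\hat x$ alone. Hence $y-\hat x=z$, which proves the first estimate.

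All minimizers in the cube are thus interior to it. By convexity, they are exactly the minimizers on the original polyhedron. Q.E.D.

## IV. Lower Bounds

For $d\ge4$, all the exponents above are attained by chains built from one polynomial. Put $\gamma=1/18$.

**22. Lemma.** *For even $d\ge4$, the polynomial $\psi(u,v)=u^2+u^4+v^d+\gamma u^2(v^2-v)$ is convex on $E^2$.*

**Proof.** We have

$$\psi_{uu}\ge1+u^2,\qquad\psi_{vv}\ge v^{d-2}+2\gamma u^2,\qquad\psi_{uv}=2\gamma u(2v-1).$$

If $|v|\le1$, then $\psi_{uv}^2\le36\gamma^2u^2=2\gamma u^2$. If $|v|\ge1$, then $\psi_{uv}^2\le u^2v^2$. In both cases $\psi_{uv}^2\le\psi_{uu}\psi_{vv}$. Q.E.D.

Let $\varphi(w,u,v)=\psi(w+u,v)+\psi(w,-v)-u$, which is convex on $E^3$. With the conventions $x_0=w_1=0$, define

$$f^j=\varphi(w_j,x_{j-1},x_j),\qquad j=1,\dots,p.\tag{23}$$

Since $\varphi(w,0,v)=\varphi(w,0,0)+2v^d+2\gamma w^2v^2$, the inequality $f(w,x)\le f(w,0)$ forces $x_1,x_2,\dots,x_p$ to vanish in turn. Thus, for each fixed $w$, the point $x=0$ is noninferior.

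For positive weights put $r_j=\lambda^{j+1}/\lambda^j$ for $j<p$, and $r_p=0$. Near the origin, stationarity of $\langle\lambda,f\rangle$ with respect to $x_j$ reads

$$2dx_j^{d-1}+2\gamma\big[(w_j+x_{j-1})^2+w_j^2\big]x_j=\gamma x_{j-1}(x_{j-1}+2w_j)+r_j\big(1+O(|w|+|x|)\big).\tag{24}$$

**25. Theorem.** *For every $p\ge2$ and even $d\ge2$, there is a regular problem satisfying (1), with $A=E^p$, $\hat x=0\in L$ and $f(0)=0$, such that, as $\epsilon\to0$,*

$$\operatorname{dist}(0,M(\epsilon))\asymp\epsilon^{1/\kappa},\qquad\operatorname{dist}(0,f(M(\epsilon)))\asymp\epsilon^{a/\kappa},$$

$$|x(\epsilon)|\asymp\epsilon^{1/\sigma},\qquad|f(x(\epsilon))|\asymp\epsilon^{a/\sigma}.$$

**Proof.** For $d\ge4$ take (23) with $w=0$. For $d=2$ take $f^j=2x_j^2-x_{j-1}$. In both cases $f^j\ge2x_j^d-x_{j-1}$. Hence $0\in L$, the sets $\{f\le\text{const}\}$ are bounded, and $f(x)\to0$ implies $x\to0$.

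If two noninferior points had the same value, $f$ would be constant on the segment joining them, and hence on a whole line. This contradicts boundedness, so the problem is regular.

We claim that, for $x\in M(\epsilon)$ in a fixed small neighborhood of the origin,

$$\epsilon\lesssim|x|^\kappa,\qquad|f(x)|\asymp|x|^a.\tag{26}$$

Note that $\epsilon\le\lambda^p/\lambda^1=r_1\cdots r_{p-1}$. If $d=2$, then $r_j=4x_j$ and $x_p=0$, and (26) is immediate. If $d\ge4$, (24) shows that every $x_j>0$ and that

$$x_j^{d-1}\asymp x_{j-1}^2+r_j.$$

Thus $x_{j-1}\lesssim x_j^a$, $r_j\lesssim x_j^{d-1}$, $x_{p-1}\asymp x_p^a$ and $|x|\asymp x_p$. Multiplying the resulting bounds $r_j\lesssim x_p^{(d-1)a^{p-j}}$ gives the first part of (26). The second part holds because $f^p=-x_{p-1}(1+o(1))$ and all other components are $O(x_{p-1})$.

The first two assertions now follow from (26) and theorem (15).

For the others, put $D=d^{p-1}$. For small $t>0$ define $y$ by

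$$y_p=0,\qquad y_{p-1}=t,\qquad y_{j-1}=4y_j^d\quad(2\le j\le p-1).$$

Since $f^j(y)\le2y_j^d-\frac12y_{j-1}$, we have $f^1(y)\le Ct^D$, $f^p(y)\le-t/2$, and $f^j(y)\le0$ for the remaining $j$. With $t=(\epsilon/4C)^{1/(D-1)}$,

$$\Phi_\epsilon(y)\le Ct^D-\epsilon t/2=-\epsilon t/4.$$

But $\max_if^i\ge0$ everywhere, so (20) gives $\Phi_\epsilon(x)\ge-p\epsilon|f(x)|$. Therefore $|f(x(\epsilon))|\gtrsim t\asymp\epsilon^{a/\sigma}$. Theorem (21) and the second part of (26) complete the proof. Q.E.D.

The quartic example can be made explicit uniformly in $p$. Its doubly exponential behavior recalls Khachiyan's chain of quadratic constraints (see [11]), although here there are no constraints.

**27. Corollary.** *For each $p\ge2$ there are $p$ convex quartics on $E^p$, with integer coefficients of absolute value at most $36$, which define a regular unconstrained problem with $0\in L$ and the following property. If positive weights of sum one have a minimizer with $\max_j|x_j|\le1/360$, then one of the weights is at most $4^{-(3/2)^p}$.*

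**Proof.** Take $d=4$ and $w=0$ in (23), and multiply all criteria by $18$. In the stated cube $-\varphi_u\ge\frac12$, so stationarity gives

$$8x_j^3\ge\gamma x_{j-1}^2(1-2x_j)+r_j/2.$$

Hence $x_j>0$ and $(180x_{j-1})^2\le(180x_j)^3$. Since $180x_p\le\frac12$, we obtain $180x_1\le2^{-(3/2)^{p-1}}$. The second weight is therefore at most $r_1\le16x_1^3\le4^{-(3/2)^p}$. Q.E.D.

To attain the uniform exponent we use the parameters $w_j$. For small $\delta>0$ put $\delta_j=\delta^{b^{p-j}}$.

**28. Lemma.** *Let $d\ge4$. Suppose that (24) holds with $r_1,\dots,r_{p-1}>0$, that $|x|\lesssim\delta$, and that*

$$w_j=\omega_j+O(x_1^2),\qquad\omega_j\asymp\delta_j^{b-1}\qquad(2\le j\le p).$$

*Then $r_1\cdots r_{p-1}\lesssim\delta^\nu$ for small $\delta$.*

**Proof.** The first equation gives $x_1>0$ and $r_1\asymp x_1^{d-1}$. For $j\ge2$ write $u=x_{j-1}$, $v=x_j$ and $\omega=\omega_j$, and assume inductively that $u\ge x_1$. Then

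$$u+2w_j\asymp u+\omega,\qquad(w_j+u)^2+w_j^2\asymp(u+\omega)^2.$$

Thus (24) gives $v>0$ and

$$v^{d-1}+(u+\omega)^2v\asymp u(u+\omega)+r_j.\tag{29}$$

If $v\le u$, the left side would be $O(\delta)\,u(u+\omega)$, which is impossible. Hence $v>u$, and (29) holds for all $j\ge2$.

We now descend from $x_p\lesssim\delta_p$. Suppose that $v\lesssim\delta_j$. In (29), use $(u+\omega)^2v\le2u^2v+2\omega^2v$ and absorb the term $u^2v$ into $u^2$. This leaves

$$u\omega+r_j\lesssim v^{d-1}+\omega^2v\lesssim\delta_j^{d-1}.$$

Therefore $r_j\lesssim\delta_j^{d-1}$ and $u\lesssim\delta_j^b=\delta_{j-1}$. At the end, $r_1\asymp x_1^{d-1}\lesssim\delta_1^{d-1}$. Multiplying these bounds proves the lemma. Q.E.D.

**30. Theorem.** *Let $p\ge2$ and let $d\ge2$ be even.*

(i) *There are $f$ and $B$ as in (1) such that, for every small $\epsilon$, some right-hand side $h$ admits a point $\hat x\in L$ with $|\hat x|\le1$ and $\operatorname{dist}(\hat x,M(\epsilon))\gtrsim\epsilon^{1/\nu_p}$.*

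(ii) *If $d\ge4$, there is a single unconstrained problem with $p+1$ convex polynomial criteria of degree at most $d$ such that, for small $\epsilon$,*

$$\sup_{\hat x\in L,\ |\hat x|\le1}\operatorname{dist}(\hat x,M(\epsilon))\gtrsim\epsilon^{1/(\nu_p+1)}.$$

**Proof.** (i) For $d=2$ we have $\nu=\kappa$, and theorem (25) applies. For $d\ge4$, regard $w_2,\dots,w_p$ in (23) as variables, constrained by $w_j=\delta_j^{b-1}$. Only the right-hand side of the constraints depends on $\delta$. The point $(w,0)$ is noninferior. If a point of $M(\epsilon)$ lies within $\delta$ of it, lemma (28) gives $\epsilon\le C\delta^\nu$. This is false for $\delta=(\epsilon/2C)^{1/\nu}$.

(ii) We generate the parameters by means of one additional criterion. Put $N_j=(b-1)b^{p-j}$ and $N=N_2$. Introduce variables $s\in E^N$, and substitute $w_j=s_{N_j}$ in (23) for $j\ge2$. With $s_0=1$, define a new criterion $f^0$ and modify $f^1$ as follows:

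$$f^0=\tfrac12|s|^2,\qquad f^1=2x_1^d+\tfrac12\sum_{l=1}^N(s_l-s_{l-1})^2.$$

The gradient of $f^1$ in $s$ is $Ws-e_1$, where $e_1$ is the first coordinate vector and $W$ is positive definite and tridiagonal, with entries $-1$ next to the diagonal. For $r>0$, the unique minimizer of $f^0+rf^1$ in $(s,x_1)$ is $(s(r),0)$, where

$$s(r)=r(I+rW)^{-1}e_1.$$

The Neumann series gives $s_l(r)=r^l(1+O(r))$.

The point $\hat x=(s(\delta),0)$ is noninferior. Indeed, a point whose values are no larger must have $s=s(\delta)$ and $x_1=0$, and then $x=0$ as before.

Suppose that $(s,x)\in M(\epsilon)$ lies within $\delta/2$ of $\hat x$. All its coordinates are $O(\delta)$, and $s_1\asymp\delta$. Equations (24) still hold. They give $r_j=O(\delta)$ for $j\ge1$, and $r_1\asymp x_1^{d-1}$. With $r_0=\lambda^1/\lambda^0$, stationarity in $s$ reads

$$(I+r_0W)s=r_0e_1+O(r_0r_1).$$

The first row gives $s_1=r_0(1+O(\delta))$, so $r_0\asymp\delta$. Hence $s=s(r_0)+O(x_1^{d-1})$, and lemma (28) applies with

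$$\omega_j=s_{N_j}(r_0)\asymp\delta^{N_j}=\delta_j^{b-1}.$$

We conclude that $\epsilon\le r_0r_1\cdots r_{p-1}\le C\delta^{\nu_p+1}$. This is false for $\delta=(\epsilon/2C)^{1/(\nu_p+1)}$, and for that $\delta$ the distance from $\hat x$ to $M(\epsilon)$ is at least $\delta/2$. Q.E.D.

For example, part (ii) gives five quartic criteria whose uniform error on the unit ball is at least $c\epsilon^{1/43}$. By theorem (15), each individual noninferior point of the same problem is approximated at the strictly faster rate $O(\epsilon^{16/585})$.

**31. Remark.** The polyhedron cannot be replaced by an arbitrary intersection of convex quadratic constraints. Take $f=(x_n,-x_1)$ on $\{x\mid x_l^2\le x_{l+1},\ 1\le l<n\}$, with $n\ge2$. The origin is noninferior, and weighted minimizers satisfy $x_n=x_1^{2^{n-1}}$. Hence $x_1\gtrsim\epsilon^{1/(2^{n-1}-1)}$ on $M(\epsilon)$, and no exponent depending only on $p$ and $d$ is possible.

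## Conclusion

For convex polynomial criteria on polyhedra, we have determined the best exponent in the density theorem of Da Cunha and Polak at a fixed noninferior point, both for decisions and for values. We have also determined the best exponent for decisions that is uniform over bounded sets and right-hand sides. The denominators are linear in the number of criteria for quadratics and exponential from degree four onward. At regular points, the saddle points of the original proof have a worst-case denominator that is larger than the best one by a factor exponential in $p$.

One question is settled only to within one criterion. For $d\ge4$ and $p\ge3$, consider the best exponent that holds uniformly on bounded sets in every single problem, with its right-hand side fixed. Theorems (19) and (30) place it between $1/\nu_p$ and $1/(\nu_{p-1}+1)$. We have not found its exact value.

## Appendix

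**A1. Proof of lemma (4).** Suppose that $g(x_0+tv)=g(x_0)+st$ for all real $t$. For any $x$, convexity gives

$$g(x+tv)-st\le\tfrac12g(2x-x_0)+\tfrac12g(x_0).$$

A convex function of $t$ which is bounded above is constant. Thus $g$ is affine, with the same slope, on every line of direction $v$. These directions form a subspace $V$, on which the slope is a linear function. Let $T$ be the orthogonal projection onto $V^\perp$, and let $\ell(x)$ be the slope in the direction $x-Tx$. This gives (5).

For (6), we may assume that $T(y-x)=tv$, with $t>0$ and $v$ a unit vector in $V^\perp$. By (5), the left side of (6) equals $\chi(t)$, where

$$\chi(s)=g(x+sv)-g(x)-s\langle\nabla g(x),v\rangle=\sum_{l=2}^d\chi_ls^l.$$

This polynomial is not identically zero, since $v\notin V$. By compactness, $\max_l|\chi_l|$ is bounded away from zero, uniformly in $x\in Q$ and $v$. Moreover, $\chi$ is nonnegative and nondecreasing for $s\ge0$. Apply the equivalence of norms on polynomials of degree at most $d$ to $s\mapsto\chi(ts)$ on $[0,1]$. Since $t$ is bounded, we obtain

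$$\chi(t)\gtrsim\max_l|\chi_l|t^l\gtrsim t^d.$$

For (7), put $G(z)=g(z)-g(x)-\langle\nabla g(x),z-x\rangle\ge0$ and $e=\nabla G(y)$. Choose $H>0$ to bound $|e|$ for all $x,y\in Q$, and to bound the Hessian of $g$ within distance one of $Q$. Then

$$0\le G(y-e/H)\le G(y)-\frac{|e|^2}{2H}\le\langle e,y-x\rangle-\frac{|e|^2}{2H}.$$

Q.E.D.

**A2. Proof of lemma (9).** Prescribing a weak sign for each row of $B$ and each coordinate of $\pi$ defines a polyhedral cone. These finitely many cones cover $E^n$. Fix a finite set of generators for each.

Write $y-x=\sum\alpha_lk_l$, with $\alpha_l\ge0$, in terms of the generators of one such cone. Let $z$ be the sum of the terms with $\pi k_l\ne0$. Then $\pi z=\pi(y-x)$. Because the signs agree,

$$\|\pi(y-x)\|_1=\sum_l\alpha_l\|\pi k_l\|_1\gtrsim|z|,$$

with a constant determined by the finitely many generators. For each row $B_i$ of $B$, the number $B_iz$ lies between $0$ and $B_i(y-x)$. Hence $B_i(x+z)$ and $B_i(y-z)$ lie between $B_ix$ and $B_iy$, and both points belong to $A$. Q.E.D.
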